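# Exact closed forms of chance constraints at high probability levels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear chance constraints whose probability equals $F((D-\mu^Tx)/N(x))$ for all decisions $x\neq0$ at all sufficiently high levels. For random vectors with a finite moment of some positive order, we determine exactly which scale functions $N$ occur. Bounded vectors give the analytic strongly convex gauges. Unbounded vectors with all moments finite give only support functions of ellipsoids. Vectors with moment index $\alpha\in(0,\infty)$ give the one-sided $L_\alpha$ gauges.

We then consider joint constraints whose rows share a scale $N$ and a reversed Weibull tail of sufficiently large exponent. A Gumbel-Hougaard copula with decision-dependent parameter $\kappa(x)\in(0,1)$ is produced at high levels by an actual random matrix if and only if $N$ is analytic and strongly convex and $\kappa$ is analytic and homogeneous of degree zero. The feasibility set is then eventually convex.

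**Keywords** Chance constraints · Deterministic equivalents · Elliptical distributions · Decision-dependent copulas · Radon transform

**Mathematics Subject Classification** 90C15 · 62H05 · 44A12

## 1 Introduction

### 1.1 Closed forms of chance constraints

Let $n\ge2$ and consider the problem

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}$$

Here $Q\subset\mathbb R^n$ is closed and convex, $D\in\mathbb R^K$, and $V$ is a random matrix with rows $v_1^T,\dots,v_K^T$. We write $Feasi(Q)$ for the set of feasible decisions.

Many exact treatments of (1) rest on a closed form of the probability. Given centres $\mu_i$ and scale functions $N_i$, put

$$\xi_i(x)=\frac{(v_i-\mu_i)^Tx}{N_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^Tx}{N_i(x)}.$$

If the distribution function $F_i$ of $\xi_i(x)$ is the same for all $x\ne0$, then

$$\mathbb P\{Vx\le D\}=C_x\big[F_1(g_1(x)),\dots,F_K(g_K(x))\big] \tag{2}$$

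for some copula $C_x$.

Kataoka [10] and van de Panne and Popp [21] used this formula for one normal row, with $N(x)=\sqrt{x^T\Sigma x}$. Henrion [8] treated one elliptical row. Henrion and Strugarek [9] proved eventual convexity, that is, convexity for $p$ close to 1, for independent normal rows. Cheng et al. [3] coupled elliptical rows by a fixed Archimedean copula. Nguyen and Lisser [14] let a Gumbel-Hougaard copula vary with the decision, and Zhang and Lisser [23] extended their analysis. Van Ackooij and Malick [20] and Laguel et al. [12] obtained eventual convexity from the radial representation of elliptical vectors.

### 1.2 Existence of closed forms

The copula-based theorems take the form of (2) as a hypothesis, and they use it only at high levels. Since a single matrix must serve all decisions, it is not clear which scales and which families $C_x$ can occur. Two questions arise. How far beyond elliptical distributions does the method reach? Does any random matrix have the decision-dependent structure of [14] at high levels?

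For one row and *all* levels, the first question is Eaton's problem [5]. A finite variance then forces $N^2$ to be a quadratic form, and Koldobsky [11] proved that $N$ always embeds in $L_0$. These arguments use the whole distribution.

At high levels, Schütt and Werner [18] and Werner and Ye [22] treated uniform distributions on convex bodies, where homothetic floating bodies characterize ellipsoids. The measures of Heinävaara [6] yield bounded planar examples in which $N$ is the simple largest eigenvalue of a Hermitian pencil. Mainik and Rüschendorf [13] and Blanchet et al. [1] studied asymptotic, rather than exact, formulas.

In this paper, we answer the first question for all rows with a finite moment of some positive order. Table 1 gives the answer.

| Random row | Scales of exact closed forms at high levels |
|---|---|
| Bounded | All analytic strongly convex gauges |
| Unbounded, all moments finite | $\beta^Tx+\sqrt{(\beta^Tx)^2+x^T\Sigma x}$ |
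| Moment index $\alpha\in(0,\infty)$ | Gauges $\big(\int(\omega^Tx)_+^\alpha\,d\nu(\omega)\big)^{1/\alpha}$ |

Table 1: The possible scales.

Thus, for unbounded light tails, an exact closed form is always a second-order cone constraint. Bounded rows allow an infinite-dimensional family.

We answer the second question for rows with a common scale and a reversed Weibull tail of large exponent. Among parameter functions with values in $(0,1)$, exactly the analytic ones of degree zero occur. When the scale is Euclidean, the rows can be chosen elliptical.

Section 2 collects the tools and defines closed forms. Sections 3 and 4 treat unbounded and bounded rows. Section 5 deals with the copula. The two main theorems are in Section 6.

## 2 Closed forms in linear optimization

### 2.1 Preliminaries

Throughout, $m=n-1$ and $C$ is a constant which may change from line to line. "Analytic" means real analytic, and homogeneity refers to positive scalars. For complex vectors, $a^Tb$ is the bilinear product.

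**Definition 1** A *gauge* is a continuous function $N$ on $\mathbb R^n$ which is homogeneous of degree one and positive outside the origin. It is *regular* (analytic and strongly convex) if it is analytic outside the origin and, for all $x\neq0$, $\nabla^2N(x)$ is positive semidefinite with kernel $\mathbb Rx$.

We do not require $N(-x)=N(x)$.

**Definition 2** A sequence of functions $f_k$ is *negligible* on a set $E$ if $(\sup_E|f_k|)^{1/k}\to0$.

**Proposition 1 (Bernstein's lemma, [16])** *A polynomial $P$ of degree at most $d$ satisfies $|P(z)|\le(2+2|z|)^d\max_{[-1,1]}|P|$ for all $z\in\mathbb C$.*

Hence polynomials of degree $O(k)$ which are negligible on $[-1,1]$ are negligible on every compact subset of $\mathbb C$.

**Proposition 2 (Two-constants theorem, [16], applied in each variable)** *Let $f_k$ be holomorphic on a complex neighbourhood of $x_0\in\mathbb R^n$, with $|f_k|\le C^k$ there. Suppose that $f_k=O(\tau^k)$ uniformly at the real points, where $\tau<1$. Then $f_k=O(\tau_1^k)$ uniformly on a smaller complex neighbourhood, for some $\tau_1<1$.*

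**Proposition 3 (Radó's theorem, [17])** *A continuous function on $\mathbb C$ which is holomorphic outside its zero set is entire.*

**Proposition 4 (Support theorem, [7])** *Let $f$ be continuous on $\mathbb R^n$, with $|y|^kf(y)$ bounded for every $k$. If $f$ has zero integral over every hyperplane at distance greater than $r$ from the origin, then $f(y)=0$ for $|y|>r$.*

**Proposition 5 (Cauchy-Fantappiè formula, [15])** *Let $B\subset\mathbb C^m$ be a bounded domain with smooth boundary and $0\in B$. Let $\eta:\overline B\to\mathbb C^m$ be smooth, with $\eta^T\zeta\ne0$ on $\partial B$. For $f$ holomorphic near $\overline B$,*

$$f(0)=\pm\frac{(m-1)!}{(2\pi i)^m}\int_{\partial B}\frac{f(\zeta)}{(\eta^T\zeta)^m}\sum_{j=1}^m(-1)^{j-1}\eta_j\bigwedge_{l\ne j}d\eta_l\wedge d\zeta,$$

*where $d\zeta=d\zeta_1\wedge\dots\wedge d\zeta_m$ and the sign depends only on the orientation.*

If $\eta^T\zeta$ equals a constant $s\neq 0$ on $\partial B$, Stokes' theorem turns this into

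$$\int_Bf\,d\eta\wedge d\zeta=\pm(2\pi i)^m\frac{s^m}{m!}f(0). \tag{3}$$

### 2.2 Reformulation of the constraint

**Definition 3** A gauge $N$ is a *scale* of a random vector $v$ if there are $\mu\in\mathbb R^n$, a distribution function $F$ and $t_0>0$ with $F(t_0)<1$ such that

$$\mathbb P\{(v-\mu)^Tx\le tN(x)\}=F(t),\qquad x\ne0,\ t\ge t_0. \tag{4}$$

For $F(t_0)<p<1$, formula (4) gives the deterministic equivalent

$$\mathbb P\{v^Tx\le D\}\ge p\iff\mu^Tx+q(p)N(x)\le D, \tag{5}$$

where $q$ is the quantile function of $F$. Conversely, suppose that (5) holds for all $x$, $D$ and $p\in[p_0,1)$, with a positive nonconstant function $q$. Then the variables $(v-\mu)^Tx/N(x)$ have the same upper quantiles, and (4) holds with $t_0=q(p_0)$.

We write $X=v-\mu$. The *moment index* of $v$ is $\sup\{a\ge0:\mathbb E|v|^a<\infty\}$. Taking $x=\pm e_j$ in (4) shows that $\mathbb E|X|^a<\infty$ if and only if $\int_{t_0}^\infty t^a\,dF<\infty$. Likewise, $X$ is bounded if and only if $F$ has a finite right endpoint.

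**Lemma 1** *Suppose that (4) holds with $N(x)=\sqrt{x^T\Sigma x}$ and that $v$ has all moments finite. Then the law of $\Sigma^{-1/2}X$, restricted to $\{|y|>t_0\}$, is invariant under orthogonal maps.*

*Proof* Subtract from this law its image under an orthogonal map. The difference gives zero mass to every half-space $\{x^Ty>t\}$ with $|x|=1$ and $t\ge t_0$. Its convolution with a mollifier supported in $\{|y|\le\varepsilon\}$ satisfies the hypotheses of Proposition 4 with $r=t_0+\varepsilon$. Let $\varepsilon\to0$. □

## 3 Scales of unbounded rows

### 3.1 Light tails

We use the fact that $\mathbb E(X^Tx)^k$ is a polynomial in $x$. Boman [2] used these moment conditions to characterize ellipsoids through Radon transforms supported on tangent planes. In our setting the centre of the distribution is unknown, so the moment identities are only approximate. The next lemma handles the error.

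**Lemma 2** *Let $f$ be a continuous real function on $I=[-1,1]$. Suppose that $R_k-f^k$ is negligible on $I$ for some polynomials $R_k$ of degree at most $dk$. Then $f$ is a polynomial of degree at most $d$.*

*Proof* By Proposition 1, $|R_k(z)|^{1/k}\le C(1+|z|)^d$, and the sequences

$$A_k=R_{2k}-R_k^2,\qquad B_k=R_{2k+1}R_k-R_{2k}R_{k+1},\qquad E_k=R_{k+1}R_{k-1}-R_k^2$$

are negligible on compact subsets of $\mathbb C$.

Let $k$ run through the powers of 2. For $0<\varepsilon<1$, the mean value theorem gives

$$\big|\max(|R_{2k}|^{1/2k},\varepsilon)-\max(|R_k|^{1/k},\varepsilon)\big|\le\varepsilon^{-2k}|A_k|.$$

The right side is summable, locally uniformly. Since $\varepsilon$ is arbitrary, $|R_k|^{1/k}$ converges locally uniformly to a continuous function $L\le C(1+|z|)^d$.

Let $\Omega=\{L>0\}$ and $r_l=R_{l+1}/R_l$. As $r_{2k}-r_k=B_k/(R_kR_{2k})$, the sequence $r_k$ converges locally uniformly on $\Omega$ to a holomorphic function $G$.

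We claim that $|G|\le L$. Fix $z\in\Omega$ with $G(z)\ne0$, and let $0<\varepsilon<\min(L(z),|G(z)|/2)$. For a large power $k$ of 2 we have, at $z$,

$$|R_k|\ge\varepsilon^k,\qquad|r_k|\ge2\varepsilon,\qquad\sum_{l>k}\varepsilon^{1-2l}|E_l|\le\varepsilon.$$

Since $r_l-r_{l-1}=E_l/(R_lR_{l-1})$, induction gives $|R_l|\ge\varepsilon^l$ and $|r_l|\ge\varepsilon$ for all integers $l\ge k$. The whole sequence $r_l(z)$ therefore converges, and its limit is $G(z)$. Hence $|R_l(z)|^{1/l}\to|G(z)|$ and $L(z)=|G(z)|$. This proves the claim.

Extend $G$ by zero outside $\Omega$. It is continuous by the claim, hence entire by Proposition 3. Its growth makes it a polynomial of degree at most $d$. On $I$ we have $L=|f|$ and $G=f$. □

**Lemma 3** *A gauge $N$ is a scale of an unbounded random vector with all moments finite if and only if*

$$N(x)=\beta^Tx+\sqrt{(\beta^Tx)^2+x^T\Sigma x} \tag{6}$$

*for some $\beta\in\mathbb R^n$ and some positive definite $\Sigma$.*

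*Proof* Suppose that (4) holds for such a vector. Put

$$a=N(x),\quad b=-N(-x),\quad e=a+b,\quad w=ab,\quad s_k=a^k+b^k.$$

Restrict these functions to a segment $x=x_0+zx_1$, $z\in I$, of a line missing the origin. Let

$$c_k=\int_{(t_0,\infty)}t^k\,dF,\qquad P_k(z)=\mathbb E(X^Tx)^k/c_k.$$

By (4), applied to $x$ and $-x$, the two tails contribute $c_ks_k$ to $\mathbb E(X^Tx)^k$. The remaining contribution is at most $C^k$ in absolute value. As $X$ is unbounded, $c_k^{1/k}\to\infty$. Hence $P_k-s_k$ is negligible on $I$.

Since $2w^k=s_k^2-s_{2k}$, Lemma 2 shows that $w$ is a polynomial in $z$ of degree at most 2.

Next, for $l\ge k$,

$$e^ks_l=\sum_{j=0}^k\binom kjw^js_{l+k-2j},\qquad 2(ew^2)^k=(e^ks_{2k})s_{2k}-e^ks_{4k}.$$

Insert the first identity in the second. All power sums which occur have index between $k$ and $5k$. Replacing them by the corresponding $P_l$ gives a polynomial of degree at most $5k$, with negligible error. By Lemma 2, $ew^2$ is a polynomial of degree at most 5.

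Thus $e$ and $s_k$ extend to rational functions of $z$, and $s_k(z)$ is the sum of the $k$-th powers of the roots of $\lambda^2-e(z)\lambda+w(z)$. The polynomials $w^{2k}(s_k-P_k)$ have degree at most $5k$ and are negligible on $I$. Wherever $w(z)\ne0$, Proposition 1 therefore gives

$$\limsup_k|s_k(z)|^{1/k}=\limsup_k|P_k(z)|^{1/k}\le C(1+|z|).$$

The left side is the larger modulus of the two roots. So $|e(z)|\le2C(1+|z|)$, and the rational function $e$ is affine.

By continuity, $e$ and $w$ are polynomials of degrees at most 1 and 2 on every line. They are therefore polynomials on $\mathbb R^n$. Homogeneity and $w<0$ give $e=2\beta^Tx$ and $w=-x^T\Sigma x$, with $\Sigma$ positive definite. The positive root $a$ is (6).

Conversely, consider the variance-gamma Lévy measure

$$\int_0^\infty\mathcal N(2r\beta,\,2r\Sigma)\,e^{-r}\,\frac{dr}r,$$

where $\mathcal N$ denotes a normal law. We have $\int_0^\infty r^{-3/2}e^{-A/r-Br}dr=\sqrt{\pi/A}\,e^{-2\sqrt{AB}}$. Hence the image of this measure under $y\mapsto x^Ty$ has density $s^{-1}e^{-s/N(x)}$ on $s>0$, with $N$ given by (6). Its normalized restriction to $\{|y|>1\}$ is an unbounded law with all moments finite, and it satisfies (4). □

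### 3.2 Heavy tails

The examples in the next lemma are the standard ones of regular variation, see [13]. The necessity part does not assume regular variation.

**Lemma 4** *Let $0<\alpha<\infty$. A gauge $N$ is a scale of a random vector with moment index $\alpha$ if and only if*

$$N(x)^\alpha=\int_{S^{n-1}}(\omega^Tx)_+^\alpha\,d\nu(\omega) \tag{7}$$

*for some finite positive measure $\nu$.*

*Proof* Suppose that (4) holds with moment index $\alpha$. For $0<\varepsilon<\alpha$ and $T>0$, put

$$\phi(t)=\min(t^{\alpha+\varepsilon},Tt^{\alpha-\varepsilon}),\qquad c_T=\int_{(t_0,\infty)}\phi\,dF.$$

Then $c_T$ is finite and tends to infinity with $T$. Choose $T$ with $c_T\ge1/\varepsilon$, and define on the sphere

$$\nu_\varepsilon(A)=\mathbb E\big[\phi(|X|);\,X/|X|\in A\big]/c_T.$$

Let $l_-(\lambda)$ and $l_+(\lambda)$ be the smaller and the larger of $\lambda^{\alpha-\varepsilon}$ and $\lambda^{\alpha+\varepsilon}$. Then $l_-(\lambda)\phi(t)\le\phi(\lambda t)\le l_+(\lambda)\phi(t)$. By (4), for fixed $x\neq0$,

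$$0\le\mathbb E\,\phi((X^Tx)_+)-\int_{(t_0,\infty)}\phi(tN(x))\,dF(t)\le C.$$

Consequently

$$\int l_-((\omega^Tx)_+)\,d\nu_\varepsilon\le l_+(N(x))+C\varepsilon,\qquad\int l_+((\omega^Tx)_+)\,d\nu_\varepsilon\ge l_-(N(x)).$$

The first inequality, with $x=\pm e_j$, bounds the masses of $\nu_\varepsilon$. Any weak limit point as $\varepsilon\to0$ satisfies (7).

Conversely, let $X=R\omega$, where $\omega$ has law $\nu/\nu(S^{n-1})$ and $R$ is independent, with $\mathbb P\{R>r\}=r^{-\alpha}$ for $r\ge1$. Then $\mathbb P\{X^Tx>tN(x)\}=t^{-\alpha}/\nu(S^{n-1})$ whenever $tN(x)\ge|x|$. □

## 4 Scales of bounded rows

### 4.1 Analyticity and curvature of $N$

**Lemma 5** *Every scale of a bounded random vector is regular.*

*Proof* Multiply $N$ by a constant so that the right endpoint of $F$ is 1. Then $N(x)=\operatorname{ess\,sup}X^Tx$, so $N$ is convex.

Fix $x_0$ with $N(x_0)=1$, and fix $t_1\in(t_0,1)$. For $z\in\mathbb C^n$, put

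$$A=\{X^Tx_0>t_0\},\qquad c_k=\int_{(t_1,1]}t^k\,dF,\qquad P_k(z)=\mathbb E[(X^Tz)^k;A]/c_k.$$

For real $x$ near $x_0$, boundedness gives $\{X^Tx>t_1N(x)\}\subset A\subset\{X^Tx>0\}$. Hence

$$P_k(x)=N(x)^k\big(1+O(t_1^k/c_k)\big),\qquad c_k^{1/k}\to1. \tag{8}$$

So $P_{2k}-P_k^2$ is exponentially small on a real neighbourhood of $x_0$. By Proposition 2, it is $O(\tau^k)$ on a complex neighbourhood, for some $\tau<1$.

Choose $a\in(\sqrt\tau,1)$. Choose $k_0$ such that $P_{k_0}(x_0)>2a^{k_0}$ and $|P_{2k}-P_k^2|\le a^{2k}$ for $k\ge k_0$. On a small complex ball around $x_0$ we have $|P_{k_0}|\ge2a^{k_0}$. By induction, $|P_k|\ge2a^k$ on this ball for all $k=2^jk_0$.

Along this sequence, $P_{2k}/P_k^2=1+O(\vartheta^k)$ with $\vartheta=\tau/a^2<1$. Thus $k^{-1}\log P_k$ converges uniformly on the ball. By (8), the limit extends $\log N$. So $N$ is analytic, and on the ball

$$\log P_k=k\log N+O(\vartheta^k). \tag{9}$$

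Suppose that the kernel of $\nabla^2N(x_0)$ is larger than $\mathbb Rx_0$. It then contains some $b\ne0$ with $\nabla N(x_0)^Tb=0$. Let $p_k(s)=P_k(x_0+sb)$. By (9), $p_k(0)\to1$, while $p_k'(0)$ and $p_k''(0)$ are $O(\vartheta^k)$. On $A$ we have $|X^Tb|\le CX^Tx_0$, so

$$|p_k^{(j)}(0)|\le(Ck)^{j-2}p_k''(0)\to0,\qquad j\ge2.$$

All derivatives of $\log N(x_0+sb)=\lim k^{-1}\log p_k(s)$ therefore vanish at $s=0$. The line $x_0+\mathbb Rb$ misses the origin, so $N$ is analytic, and hence constant, on this line. This is impossible for a gauge. □

### 4.2 A density with prescribed tails

Let $N$ be regular. We construct a density whose projections have prescribed upper tails. For the Euclidean norm in the plane, the formula below reduces to Cormack's inversion formula [4]. Integration over a complex contour through a critical point is a standard device of analytic microlocal analysis [19].

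Put

$$M=\{N=1\},\qquad N^\circ(y)=\max_{x\in M}x^Ty,\qquad U=\{N^\circ\le1\}.$$

The function $(N^\circ)^2/2$ is the Legendre transform of $N^2/2$, so $N^\circ$ is regular. For $y\ne0$, let $r=N^\circ(y)$. The maximum is attained only at $x_y=\nabla N^\circ(y)$, and $y=r\nabla N(x_y)$.

Extend $N$ holomorphically near $M$. For small $w$ in the complexification of $y^\perp$, Taylor's formula with integral remainder gives

$$N(x_y+w)=1+w^TA_y(w)w.$$

The operator $A_y(w)$ on this space is symmetric and holomorphic in $w$, and $A_y(0)$ is positive definite. Let $W_y$ be the local inverse of $w\mapsto A_y(w)^{1/2}w$. For small real $u\in y^\perp$, put $z=x_y+W_y(iu)$. Then

$$N(z)=1-|u|^2,\qquad y^Tz=r.$$

Define

$$\Xi(y,u)=\frac z{N(z)},\qquad J(y,u)=\frac{r\det W_y'(iu)}{(2\pi)^m|y|\,(1-|u|^2)^n}.$$

By compactness of $M$ we have, uniformly in $y$,

$$\Xi(y,u)=x_y+O(|u|),\qquad J(y,u)=J(y,0)(1+O(|u|)),\qquad J(y,0)>0. \tag{10}$$

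**Lemma 6** *Let $\mathcal U$ be a complex neighbourhood of $M$. There is $t_1\in(3/4,1)$, depending only on $N$ and $\mathcal U$, with the following property. Let $h$ be continuous on $\mathcal U\times[0,1/4]$, holomorphic in the first variable, and real at real points. For $t_1<r<1$, set*

$$\rho(y)=\operatorname{Re}\int_{u\in y^\perp,\ |u|^2\le1-r}h\Big(\Xi(y,u),\,1-\frac r{1-|u|^2}\Big)J(y,u)\,du, \tag{11}$$

*and set $\rho=0$ elsewhere. Then, for every $x\in M$, the image of $\rho(y)\,dy$ under $y\mapsto x^Ty$ has on $(t_1,1)$ the density*

$$\int_0^{1-t}h(x,1-t-s)\,\frac{s^{m-1}}{(m-1)!}\,ds. \tag{12}$$

*Moreover, $h=1$ gives $\rho>0$ for $t_1<r<1$.*

*Proof* The last statement follows from (10) when $t_1$ is close to 1.

Fix $x\in M$ and $t$. Choose a basis $b_1,\dots,b_m$ of $\nabla N(x)^\perp$ with $\det(x,b_1,\dots,b_m)=1$. Use $y_j=b_j^Ty$ as coordinates on the hyperplane $x^Ty=t$. The required density is the real part of the integral of $hJ\,dy_1\cdots dy_m\,du$ over

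$$\Gamma=\{(y,u):x^Ty=t,\ |u|^2\le1-N^\circ(y)\}.$$

On $\Gamma$, put

$$s=\frac{y^Tz}{N(z)}-t=\frac{N^\circ(y)}{1-|u|^2}-t\in[0,1-t].$$

The only critical point of $s$ is its zero, $(t\nabla N(x),0)$. As $t\to1$, the set $\Gamma$ shrinks to $(\nabla N(x),0)$, uniformly in $x$.

Define $\zeta\in\mathbb C^m$ by

$$\frac z{\nabla N(x)^Tz}=x+\sum_j\zeta_jb_j.$$

At the critical point, $\zeta=0$. There the derivative of $\zeta$ in $y$ is a real isomorphism, because $N^\circ$ is regular. Its derivative in $u$ is $i$ times a real isomorphism. By the inverse function theorem and compactness, we can choose $t_1$ so that $\zeta$ embeds $\Gamma$ in $\mathbb C^m$ for all $x\in M$ and $t>t_1$. We regard $y$ as a smooth function of $\zeta$. The sublevel sets of $s$ become smoothly bounded domains containing 0.

Write

$$\widetilde N(\zeta)=N\Big(x+\sum_j\zeta_jb_j\Big)=1+\sum_j\zeta_ja_j(\zeta)$$

with holomorphic $a_j$, and put $\eta_j=(y_j-ta_j(\zeta))/\widetilde N(\zeta)$. Then

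$$s=\frac{t+\sum_jy_j\zeta_j}{\widetilde N(\zeta)}-t=\eta^T\zeta.$$

Next we transform the measure. In an orthonormal frame of $y^\perp$,

$$J=\pm(2\pi i)^{-m}N(z)^{-n}\det(z,\partial_{u_1}z,\dots,\partial_{u_m}z).$$

This expression is unchanged when $z$ is multiplied by a scalar function close to 1. So $J=\pm(2\pi i)^{-m}\widetilde N^{-n}\det(\partial\zeta/\partial u)$. Since $\widetilde N$ and $a_j$ are holomorphic, $d\eta\wedge d\zeta=\widetilde N^{-m}dy_1\wedge\dots\wedge dy_m\wedge d\zeta$. Therefore

$$J\,dy_1\cdots dy_m\,du=\pm(2\pi i)^{-m}\widetilde N(\zeta)^{-1}\,d\eta\wedge d\zeta.$$

The point $\Xi=(x+\sum_j\zeta_jb_j)/\widetilde N(\zeta)$ is holomorphic in $\zeta$ and equals $x$ at $\zeta=0$. For $f$ holomorphic on $\mathcal U$ and $0<s_0\le1-t$, formula (3) now gives

$$\int_{\{s\le s_0\}}f(\Xi)\,J\,dy_1\cdots dy_m\,du=\pm\frac{s_0^m}{m!}f(x).$$

Taking $f=1$ and using (10) shows that the sign is positive. Approximating $h$ uniformly by step functions of its second variable yields (12). □

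## 5 Decision-dependent Gumbel-Hougaard copulas

Let $K\ge2$, let all rows have the same gauge $N_i=N$, and let $\kappa:\mathbb R^n\setminus\{0\}\to(0,1)$. For $\gamma>0$ we use the reversed Weibull distribution function $F(t)=\exp(-(1-t)_+^\gamma)$. With the generator $(-\log u)^{1/\kappa(x)}$ of [14], the model (2) at high levels reads

$$\mathbb P\{\xi_i(x)\le\tau_i,\ i=1,\dots,K\}=\exp\Big[-\Big(\sum_{i=1}^K(1-\tau_i)_+^{\gamma/\kappa(x)}\Big)^{\kappa(x)}\Big] \tag{13}$$

for all $x\ne0$ and all $\tau_1,\dots,\tau_K\ge t_0$, where $0<t_0<1$.

### 5.1 Analyticity of $\kappa$

**Lemma 7** *If a random matrix satisfies (13), then $N$ is regular, and $\kappa$ is analytic and homogeneous of degree zero.*

*Proof* Taking all but one of the $\tau_i$ equal to 1 shows that each row is bounded and satisfies (4). By Lemma 5, $N$ is regular.

Put $Z(x)=2-\xi_1(x)-\xi_2(x)\ge0$ and $u_x(\sigma)=\mathbb E(\sigma-Z(x))_+$. For $0<\sigma<1-t_0$, (13) gives

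$$u_x(\sigma)=\int_0^\sigma\mathbb P\{1-\xi_1<a,\ 1-\xi_2<\sigma-a\}\,da=\Psi(\kappa(x),\sigma),$$

where

$$\Psi(\kappa,\sigma)=\sigma\int_0^1\Big[1-e^{-(\sigma b)^\gamma}-e^{-(\sigma(1-b))^\gamma}+e^{-\sigma^\gamma(b^{\gamma/\kappa}+(1-b)^{\gamma/\kappa})^\kappa}\Big]db.$$

The function $\Psi$ is jointly analytic, and $\partial_\kappa\Psi<0$. As $u_x(\sigma)$ is continuous and homogeneous of degree zero in $x$, so is $\kappa$. It remains to prove that $x\mapsto u_x(\sigma_1)$ is analytic for a fixed $\sigma_1\in(0,1-t_0)$.

Let $x$ range over a small real neighbourhood of $x_0\neq0$. The functions $u_x$ extend holomorphically, with a common bound, to a disc $|\sigma-\sigma_1|\le2\delta$ with $\delta\le1/2$. Also $0\le u_x(\sigma)\le|\sigma|$ on $\mathbb R$. Let $\varphi_k(s)=e^{-ks^2}\sin(ks)/(\pi s)$. Then, for some $c>0$,

$$f_k(x):=\int_{\mathbb R}\varphi_k(s)\,u_x(\sigma_1+s)\,ds=u_x(\sigma_1)+O(e^{-ck}).$$

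Indeed, the part $|s|>\delta$ is exponentially small. Deform $[-\delta,\delta]$ to the broken line through $-i\delta$, and split the sine into two exponentials. Move the term with $e^{iks}$ to the broken line through $i\delta$. This produces the residue $u_x(\sigma_1)$, and both remaining integrals are exponentially small.

On the other hand,

$$f_k(x)=\mathbb E\int_0^\infty a\,\varphi_k(Z(x)+a-\sigma_1)\,da.$$

The rows are bounded and $N$ is analytic. So $f_k$ is holomorphic and bounded by $C^k$ on a fixed complex neighbourhood of $x_0$. By Proposition 2, applied to $f_{k+1}-f_k$, the sequence $f_k$ converges uniformly on a smaller one. □

### 5.2 Estimates of the density along rays

For the converse we look for a centred matrix of the form $\lambda y^T$, with $\lambda\in\mathbb R^K$ and $y\in\mathbb R^n$. This reduces (13) to one application of Lemma 6 for each $\lambda$. The difficulty is to make all the resulting densities positive on one common shell.

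Let $\Theta\subset(1,\infty)$ be a compact interval and let $\theta\in\Theta$. Let $w$ be a random vector in $(-\infty,1]^K$ with distribution function $\psi(\sum_i(1-w_i)^{\gamma\theta})$, where $\psi(S)=\exp(-S^{1/\theta})$. This is the right side of (13) with $\kappa=1/\theta$. When $t=\max_iw_i>3/4$, put

$$\sigma=1-t,\qquad\lambda_i=\max(w_i/t,\,1/2).$$

Almost surely, $\lambda$ lies in one of the faces

$$\{\lambda_j=1,\quad \tfrac12<\lambda_i<1\ \ (i\in I\setminus\{j\}),\quad \lambda_i=\tfrac12\ \ (i\notin I)\},\qquad j\in I\subset\{1,\dots,K\}.$$

Let $d\lambda$ be the sum of the Lebesgue measures on these faces, with unit mass on the faces which are points. Put $k=|I|$ and $s_i=1-\lambda_it\in[\sigma,5/8]$. The density of $(t,\lambda)$ with respect to $dt\,d\lambda$ is

$$G_\lambda(\theta,\sigma)=t^{k-1}(-1)^k\psi^{(k)}\Big(\sum_{i=1}^Ks_i^{\gamma\theta}\Big)\prod_{i\in I}\gamma\theta\,s_i^{\gamma\theta-1}. \tag{14}$$

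**Lemma 8** *For every sufficiently large $\gamma$, there are $c,C>0$, independent of $\lambda$, such that the following holds for $0<\sigma\le1/4$.*

1. *$G_\lambda$ extends holomorphically in $\theta$ to the $c$-neighbourhood of $\Theta$. For $0\le j\le m$, $\partial_\sigma^jG_\lambda\to0$ as $\sigma\to0$, uniformly on that neighbourhood.*
2. *For $\theta\in\Theta$, the function $h_\lambda=\partial_\sigma^mG_\lambda$ is positive, and $1\le\sigma\,\partial_\sigma\log h_\lambda\le C$.*
3. *For $\theta\in\Theta$ and complex $\theta'$ with $|\theta'-\theta|\le c$,*

$$\Big|\frac{h_\lambda(\theta',\sigma)}{h_\lambda(\theta,\sigma)}-1\Big|\le\sigma^{-C|\theta'-\theta|}-1.$$

*Proof* Until $\gamma$ is fixed, all implied constants depend only on $n$, $K$ and $\Theta$.

We have $(-1)^k\psi^{(k)}(S)=S^{1/\theta-k}H_k(\theta,S^{1/\theta})$, where $H_k$ is holomorphic and

$$H_k(\theta,0)=\frac1\theta\prod_{j=1}^{k-1}\Big(j-\frac1\theta\Big)>0.$$

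Let $*$ be an index with the smallest $\lambda_i$. Put $d_i=\log(s_*/s_i)\in[0,\log(1/\sigma)]$ and $T=\sum_{i=1}^Ke^{-\gamma\theta d_i}\in[1,K]$. Then (14) becomes $G_\lambda=Be^{\gamma\Phi}$, where

$$\Phi=\log s_*-\theta\sum_{i\in I}d_i,\qquad B=t^{k-1}(\gamma\theta)^k\,T^{1/\theta-k}H_k(\theta,s_*^\gamma T^{1/\theta})\prod_{i\in I}s_i^{-1}.$$

Move $(\theta,\sigma)$ to a complex point $(\theta',\sigma')$ with $|\theta'-\theta|\le c$ and $|\sigma'-\sigma|\le c\sigma$. Each of $t$, $s_i$ and $s_*/s_i-1=(\lambda_i-\lambda_*)t/s_i$ is multiplied by $1+O(c)$. The same holds for $d_i$, because $a/(1+a)\le\log(1+a)$ for $a\ge0$. As $ae^{-a/2}$ is bounded for $a\geq0$, each term $e^{-\gamma\theta d_i}$ changes by $O(c)$, uniformly in $\gamma$. Finally, the second argument of $H_k$ tends to zero uniformly as $\gamma\to\infty$.

Hence, for a small fixed $c$ and all large $\gamma$,

$$|B(\theta',\sigma')/B(\theta,\sigma)-1|\le1/2. \tag{15}$$

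Cauchy's estimates give $\partial_\sigma^j\log B=O(\sigma^{-j})$ at $(\theta',\sigma)$ for $1\le j\le m+1$. Direct differentiation gives the same bound for $\partial_\sigma^j\Phi$.

The numbers $a_i=\lambda_i/s_i$ increase with $\lambda_i$, and the largest equals $1/\sigma$. We take $c$ so small that $\operatorname{Re}\theta'\ge1$. Then

$$\operatorname{Re}\partial_\sigma\Phi=a_*+\operatorname{Re}\theta'\sum_{i\in I}(a_i-a_*)\ge\frac1\sigma.$$

The chain rule now gives

$$\partial_\sigma^jG_\lambda=G_\lambda\,(\gamma\,\partial_\sigma\Phi)^j\,(1+O(1/\gamma)),\qquad0\le j\le m+1. \tag{16}$$

Fix a large $\gamma$. By (16), $1\le\sigma\,\partial_\sigma\log|\partial_\sigma^jG_\lambda|\le C$ for $j\le m$, and these derivatives are positive for real $\theta$. This proves statements 1 and 2.

By (15), (16) and the bound on $d_i$, the holomorphic function $\theta'\mapsto\log(h_\lambda(\theta',\sigma)/h_\lambda(\theta,\sigma))$ is bounded by $C\log(1/\sigma)$ on $|\theta'-\theta|\le c$. Statement 3 follows from the Schwarz lemma. □

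### 5.3 Construction of the random matrix

**Lemma 9** *Let $N$ be regular, and let $\kappa$ be analytic and homogeneous of degree zero. For every sufficiently large $\gamma$, there is $t_0<1$ such that, for any $\mu_1,\dots,\mu_K$, some bounded random matrix satisfies (13). If $N(x)=\sqrt{x^T\Sigma x}$, its rows can be chosen elliptical.*

*Proof* Let $\theta(x)=1/\kappa(x)$, and choose $\Theta\supset\theta(M)$. Extend $\theta$ holomorphically to a neighbourhood $\mathcal U$ of $M$, with values in the $c$-neighbourhood of $\Theta$. Let $\rho_\lambda$ be given by (11) for the function $h_\lambda(\theta(\cdot),\cdot)$. By Lemma 6, statement 1 of Lemma 8 and Taylor's formula, the projection of $\rho_\lambda$ along $x\in M$ has density $G_\lambda(\theta(x),1-t)$ on $(t_1,1)$.

We first prove positivity. Let $\delta=1-N^\circ(y)$, $\theta=\theta(x_y)$ and $\theta'=\theta(\Xi(y,u))$. By (10), $|\theta'-\theta|\le C\sqrt\delta$. The second argument of $h_\lambda$ in (11) is

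$$\sigma=\frac{\delta-|u|^2}{1-|u|^2}\in[0,\delta].$$

By statements 2 and 3 of Lemma 8,

$$|h_\lambda(\theta',\sigma)-h_\lambda(\theta,\sigma)|\le h_\lambda(\theta,\delta)\,\frac\sigma\delta\big(\sigma^{-C\sqrt\delta}-1\big)=o(1)\,h_\lambda(\theta,\delta)$$

as $\delta\to0$, uniformly in $\lambda$, $y$ and $\sigma$.

For $|u|^2\le\delta/2$ we have $\sigma\ge\delta/2$, so $h_\lambda(\theta,\sigma)\ge2^{-C}h_\lambda(\theta,\delta)$. This ball occupies a fixed fraction of the domain of integration, and $h_\lambda(\theta,\sigma)\ge0$ on the rest. Together with (10), this gives $t_2\in(t_1,1)$ such that $\rho_\lambda(y)>0$ for all $\lambda$ whenever $t_2<N^\circ(y)<1$.

Consider the positive measure $\rho_\lambda(y)\,dy\,d\lambda$ on this shell. Each set $\{x^Ty>t_2\}$ with $x\in M$ has mass $\mathbb P\{\max_iw_i>t_2\}\le1$. Finitely many of these sets cover any thinner shell $\{t_3\le N^\circ\le1\}$ with $t_3>t_2$. So we can choose $t_0\in(t_2,1)$ such that $\{t_0<N^\circ<1\}$ has mass at most 1.

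Restrict the measure to this set, and put the missing mass at $y=0$, with any fixed $\lambda$. This defines a random pair $(y,\lambda)$. Set $v_i=\mu_i+\lambda_iy$.

Let $x\in M$. On $\{x^Ty>t_0\}$, the pair $(x^Ty,\lambda)$ has the law of $(t,\lambda)$ on $\{t>t_0\}$ for the parameter $\theta(x)$. Also $\lambda_it=\max(w_i,t/2)$ and $t/2<t_0$. For $\tau_i\ge t_0$, we obtain

$$\mathbb P\{\xi_i(x)>\tau_i\text{ for some }i\}=\mathbb P\{w_i>\tau_i\text{ for some }i\}.$$

This is (13) on $M$, and homogeneity extends it to all $x\ne0$.

Finally, let $N(x)=\sqrt{x^T\Sigma x}$. Whenever $\lambda_iy\in t_0U$, replace it by an independent uniform point of $t_0U$. This does not change the events in (13). By Lemma 1, the new rows are elliptical. □

## 6 Classification and convexity results

We can now state the main results.

**Theorem 1** *Let $N$ be a gauge on $\mathbb R^n$, $n\ge2$.*

1. *$N$ is a scale of a bounded random vector if and only if it is regular.*
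2. *$N$ is a scale of an unbounded random vector with all moments finite if and only if it has the form (6). If $N$ is also even, the law of every such vector agrees with an elliptical law outside a bounded set.*
3. *For $0<\alpha<\infty$, $N$ is a scale of a random vector with moment index $\alpha$ if and only if it has the form (7).*

*Proof* Necessity in statement 1 is Lemma 5. For sufficiency, take $h=1$ in Lemma 6 and normalize $\rho$. Then $\mathbb P\{X^Tx>tN(x)\}=C(1-t)_+^n$ for $t\ge t_1$, with $C$ independent of $x$.

Statement 2 follows from Lemmas 3 and 1, since an even gauge (6) has $\beta=0$. Statement 3 is Lemma 4. □

**Remark 1** If $N$ is the support function of $U$ and $q(p)>0$, then (5) is the robust constraint with uncertainty set $\mu+q(p)U$. Theorem 1 therefore identifies the robust constraints which are exactly chance constraints at all high levels. When all moments are finite, polytopes and $\ell_a$ balls with $a\ne2$ never qualify. When the mean is finite, the scale is automatically convex.

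**Theorem 2** *Let $n,K\ge2$, let $N$ be a gauge, and let $\kappa:\mathbb R^n\setminus\{0\}\to(0,1)$. The following statements are equivalent.*

1. *Some random matrix satisfies (13) for some $\gamma>0$ and $t_0\in(0,1)$.*
2. *$N$ is regular, and $\kappa$ is analytic and homogeneous of degree zero.*

*In this case, such a matrix exists for every sufficiently large $\gamma$ and all centres $\mu_i$. Its rows can be chosen elliptical when $N(x)=\sqrt{x^T\Sigma x}$. For this matrix, $Feasi(Q)$ is convex for all $p\in(p^*,1)$, where $p^*<1$ does not depend on the $\mu_i$, $D$ or $Q$.*

*Proof* By Lemmas 7 and 9, only convexity remains. We may assume $\gamma\ge1$. Let $p>F(t_0)$ and $\delta=(-\log p)^{1/\gamma}$.

If some $g_i(x)<t_0$, then both sides of (13), evaluated at $\tau_i=g_i(x)$, are smaller than $p$. Hence, for $x\ne0$, the chance constraint is equivalent to

$$\big\|\big((1-g_i(x))_+\big)_{i=1}^K\big\|_{\gamma/\kappa(x)}\le\delta.$$

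Let $a(x)$ be the exponent conjugate to $\gamma/\kappa(x)$. By duality of norms, this inequality holds if and only if, for every probability vector $\pi\in\mathbb R^K$,

$$N(x)\big(1-\delta\|\pi\|_{a(x)}\big)+\sum_{i=1}^K\pi_i(\mu_i^Tx-D_i)\le0. \tag{17}$$

At $x=0$ we give the first term the value zero. Then (17) says that $D\ge0$, which is again the chance constraint.

The functions $N(x)\|\pi\|_{a(x)}$ are homogeneous of degree one. Their Hessians annihilate $x$ and are bounded on the unit sphere, uniformly in $\pi$. Since $N$ is regular, the first term of (17) has a positive semidefinite Hessian outside the origin, for all $\pi$, once $\delta$ is small. By continuity it is convex on $\mathbb R^n$. So $Feasi(Q)$ is an intersection of convex sets. □

We end with a comment on the assumptions. Theorem 2 needs no differential inequality on $\kappa$, and $Q$ may be unbounded or contain the origin. For instance, it applies to $\kappa(x)=\frac12+\frac{x_1}{4|x|}$.

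Homogeneity cannot be avoided, because $\xi_i(sx)=\xi_i(x)$ for $s>0$. In particular, a nonconstant function of $|x|$ alone, as in the example of [14], cannot be the parameter in (13).

The theorem concerns only the upper part of the copula, which is the part that a high-level constraint uses. It makes no assertion at lower levels.

## 7 Conclusion

We classified the scales of exact high-level closed forms for rows with a finite moment of some positive order. Unbounded light tails force a second-order cone constraint, while bounded rows allow every analytic strongly convex gauge.

For rows with a common scale and a reversed Weibull tail of large exponent, we characterized the decision-dependent Gumbel-Hougaard parameters in $(0,1)$ which come from a random matrix, and we proved eventual convexity of the resulting problems. The corresponding question for unbounded rows, or for rows with nonproportional scales, is not settled here.
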